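\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\rd}[2]{\lfloor #1\rfloor_{#2}}

\title{Strided Difference Bound Matrices:\\ Short Proofs of the Satisfiability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Strided Difference Bound Matrices}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Strided Difference Bound Matrix (SDBM) constrains $n$ integer variables by $m$ bounds on their differences, optional constant bounds, and one congruence per variable. Pitchanathan, Cohen, Zinenko and Grosser proved that satisfiability can be decided with $\Ocal(nmD)$ arithmetic operations, where $D$ is the least common multiple of the moduli, and with $\Ocal(n^4)$ operations when each modulus divides the next. We give elementary, self-contained proofs of both bounds. For the first, one pigeonhole argument about the Bellman--Ford algorithm replaces the proximity theorem, total unimodularity and amortized analysis of the original. For the second, we eliminate the variables in order, which also improves the bound to $\Ocal(n^3)$.
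\end{abstract}

\section{Introduction and Motivation}

Program analyses often describe the values of integer variables by inequalities $x-y\le c$. A system of these, called a Difference Bound Matrix (DBM), is easy to solve: the Bellman--Ford algorithm finds a solution within $n$ rounds, or there is none~\cite{clrs}. Tiled loops and strided array accesses also produce congruences $x\equiv r \pmod d$. To cover them, Pitchanathan, Cohen, Zinenko and Grosser~\cite{sdbm} introduced \emph{Strided DBMs} (SDBMs), along with the \emph{harmonic} subclass (HSDBMs), in which each modulus divides the next.

Their main result is that SDBM satisfiability, although NP-hard, can be decided in $\Ocal(nmD)$ time, and in $\Ocal(n^4)$ time in the harmonic case. Here $n$ counts the variables, $m$ counts the difference constraints, and $D$ is the least common multiple of the moduli.

The proof of the general bound in~\cite{sdbm} is polyhedral. It extends the proximity theorem of Cook, Gerards, Schrijver and Tardos~\cite{cgst} to congruences, using determinant bounds for the generators of a cone and Carath\'eodory's theorem. It then shows that the constraint matrix is totally unimodular. The algorithm solves the inequalities alone, places a box around that solution, and propagates upper bounds inside the box. A worklist with an amortized analysis saves a last factor of $n$.

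We show that the propagation step is all that is needed. Start from the zero vector and run Bellman--Ford, rounding each bound down to its congruence class. If the bounds are still moving after $nD$ rounds, then some chain of updates has returned to the same variable with the same residue modulo $D$. Such a chain rules out a solution, just as a negative cycle does for a DBM. The full argument is the proof of Theorem~\ref{thm:sdbm}.

For harmonic systems, the algorithm of~\cite{sdbm} alternates all-pairs shortest paths with rounding until nothing changes. We instead eliminate the variables one at a time, smallest modulus first. Each elimination is exact, and the total time is $\Ocal(n^3)$ (Theorem~\ref{thm:hsdbm}). From this we also deduce the correctness and the $\Ocal(n^4)$ bound of the original algorithm. The appendix includes a short hardness proof. We do not revisit the normal forms or the abstract domain operations of~\cite{sdbm}.

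\section{DBMs, SDBMs, and HSDBMs}

Let $[n]=\{1,\dots,n\}$. For a positive integer $d$, write $\rd{a}{d}=d\lfloor a/d\rfloor$ for the largest multiple of $d$ not exceeding $a$. We put $\rd{\infty}{d}=\infty$ and regard $\infty$ as a multiple of $d$. Vectors and matrices are compared entrywise. Running times count arithmetic operations and comparisons. The terminology follows~\cite{sdbm}, where $D$ is written $D_{\mathrm{lcm}}$.

\begin{definition}
An \emph{SDBM} over $x_1,\dots,x_n\in\Z$ consists of constraints
\[
x_j-x_i\le c_{ij}\quad ((i,j)\in E),\qquad
\ell_i\le x_i\le h_i,\quad x_i\equiv r_i \pmod{d_i}\quad (i\in[n]),
\]
where $E\subseteq[n]\times[n]$, all data are integers, and $d_i\ge1$. Any of the \emph{variable bounds} $\ell_i,h_i$ may be absent. We call $d_i$ the \emph{stride} of $x_i$, and put $m=|E|$ and $D=\mathrm{lcm}(d_1,\dots,d_n)$. The system is a \emph{DBM} if all strides are $1$, and an \emph{HSDBM} if $d_1\mid d_2\mid\dots\mid d_n$.
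\end{definition}

We assume $m\ge1$, since otherwise the variables do not interact.

\begin{definition}
An SDBM is \emph{simple} if it has no variable bounds and every $r_i$ is zero.
\end{definition}

\begin{lemma}[Shifting Lemma, {\cite[Lemma 12]{sdbm}}]\label{lem:shift}
Adding the same multiple of $D$ to every coordinate of a solution of a simple SDBM gives another solution.
\end{lemma}
\begin{proof}
Neither the differences $x_j-x_i$ nor the residues $x_i \bmod d_i$ change. \qed
\end{proof}

\section{Satisfiability}\label{sec:sat}

As in~\cite{sdbm}, it suffices to treat simple systems. A variable that occurs in no difference constraint can be solved for separately in constant time, and removing these leaves at most $2m$ variables. Translating each $x_i$ by $-r_i$ makes the remainders zero. Finally, append a variable $z\in D\Z$ and turn each bound on $x_i$ into the same bound on $x_i-z$. By Lemma~\ref{lem:shift}, any solution of the new system can be shifted to have $z=0$, and the solutions with $z=0$ are those of the previous system.

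The result is a simple system with at most $\min(n,2m)+1$ variables, at most $5m$ difference constraints, and the same $D$. It is harmonic if the input was. The reduction takes linear time once $D$ is known. In the harmonic case $D=d_n$, and in general Euclid's algorithm computes $D$ in $\Ocal(n\log 2D)$ time.

Figure~\ref{fig:sat} shows our two algorithms. Their analyses are independent, and a reader interested in the general bound can go straight to Section~\ref{sec:general}.

\begin{figure}[t]
\begin{minipage}[t]{.48\textwidth}
\small
\begin{algorithmic}[1]
\Function{Eliminate}{$c,d$}
\For{$k=1,\dots,n$}
  \If{$c_{kk}<0$} \Return $\bot$ \EndIf
  \For{$i>k$}
    \State $c_{ik}\gets\rd{c_{ik}}{d_k}$
    \State $c_{ki}\gets\rd{c_{ki}}{d_k}$
  \EndFor
  \For{$i,j>k$}
    \State $c_{ij}\gets\min(c_{ij},c_{ik}+c_{kj})$
  \EndFor
\EndFor
\State \Return \texttt{SAT}
\EndFunction
\end{algorithmic}
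\end{minipage}\hfill
\begin{minipage}[t]{.51\textwidth}
\small
\begin{algorithmic}[1]
\Function{Propagate}{$E,c,d,u$}
\State $N\gets\sum_i D/d_i$
\For{$t=1,\dots,N$}
  \State $v\gets u$
  \For{$(i,j)\in E$}
    \State $v_j\gets\min(v_j,\rd{u_i+c_{ij}}{d_j})$
  \EndFor
  \If{$v=u$} \Return $u$ \EndIf
  \State $u\gets v$
\EndFor
\State \Return $\bot$
\EndFunction
\end{algorithmic}
\end{minipage}
\caption{Deciding a simple HSDBM (left) and a simple SDBM (right). The starting vector $u$ is any vector with $u_i\in d_i\Z$ for all $i$, for instance $u=0$.}
\label{fig:sat}
\end{figure}

\subsection{Tightening and closing constraints}

For the harmonic case we store a simple system as a matrix $c$. A missing bound is recorded as $0$ on the diagonal and as $\infty$ elsewhere. We also view $c$ as a directed graph, with an edge $i\to j$ of weight $c_{ij}$ for each finite entry. Two operations preserve the set of solutions.
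\begin{itemize}
\item \emph{GCD-tightening} replaces each $c_{ij}$ by $\rd{c_{ij}}{\gcd(d_i,d_j)}$. This is valid because $\gcd(d_i,d_j)$ divides $x_j-x_i$.
\item \emph{Path closure} replaces each $c_{ij}$ by the distance from $i$ to $j$. This is valid because the inequalities along a path can be added. It is defined when there is no negative cycle; a negative cycle shows that there is no solution.
\end{itemize}
Both operations are monotone in $c$, and neither increases an entry.

The algorithm \textsc{SolveHSDBM} of~\cite{sdbm} takes the path closure and then performs rounds, each consisting of GCD-tightening followed by path closure. It rejects on meeting a negative cycle, and accepts when a round changes nothing. With the Floyd--Warshall algorithm~\cite{clrs}, a round takes $\Ocal(n^3)$ time.

\subsection{Satisfiability for HSDBMs in $\Ocal(n^3)$ time}

In a harmonic system, every bound on the variable of smallest stride can be made a multiple of that stride. Its congruence is then no obstacle to Fourier--Motzkin elimination.

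\begin{theorem}\label{thm:hsdbm}
\textsc{Eliminate} decides whether a simple HSDBM is satisfiable. Hence the satisfiability of any HSDBM can be decided in $\Ocal(n^3)$ time.
\end{theorem}
\begin{proof}
Let $H_k$ consist of the constraints on $x_k,\dots,x_n$ at the start of iteration $k$. Thus $H_1$ is the input and $H_{n+1}$ has no constraints. If $c_{kk}<0$, then $H_k$ is unsatisfiable. It suffices to show that otherwise the solutions of $H_{k+1}$ are exactly the projections of the solutions of $H_k$.

Fix values $x_i\in d_i\Z\subseteq d_k\Z$ for $i>k$. Rounding $c_{ik}$ and $c_{ki}$ is an instance of GCD-tightening, so it loses no solution. The conditions on $x_k$ are then
\[
x_k\in d_k\Z,\qquad \max_{j>k}\,(x_j-c_{kj})\;\le\; x_k\;\le\;\min_{i>k}\,(x_i+c_{ik}).
\]
Every finite endpoint of this interval is a multiple of $d_k$. So a suitable $x_k$ exists exactly when the interval is nonempty, that is, when $x_j-x_i\le c_{ik}+c_{kj}$ for all $i,j>k$. These are the constraints that iteration $k$ adds. Each of the $n$ iterations takes $\Ocal(n^2)$ time. \qed
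\end{proof}

Choosing $x_n,\dots,x_1$ in turn from the displayed intervals gives an explicit solution. An iteration takes the largest finite absolute value in the matrix from $M$ to at most $2(M+D)$, so all numbers have polynomial length.

Theorem~\ref{thm:hsdbm} already implies the $\Ocal(n^4)$ bound for the problem. Since \cite[Theorem 19]{sdbm} states that bound for a particular algorithm, we derive this form as well.

\begin{corollary}\label{cor:original}
On a simple HSDBM, within $n-1$ rounds, \textsc{SolveHSDBM} meets a negative cycle if the system is unsatisfiable, and reaches its fixpoint otherwise. It is therefore correct and runs in $\Ocal(n^4)$ time. The fixpoint is the path closure of the matrix left by \textsc{Eliminate}, so it can be computed in $\Ocal(n^3)$ time.
\end{corollary}
\begin{proof}
Let $b^k$ be the matrix of \textsc{SolveHSDBM} after $k$ rounds, letting the rounds continue past a fixpoint. Let $e^k$ be the matrix of \textsc{Eliminate} after $k$ iterations. An iteration tightens only some entries and tries only some paths, so monotonicity gives $b^k\le e^k$ as long as neither algorithm has rejected. If the system is unsatisfiable, then $e^{k-1}_{kk}<0$ for some $k\le n$ by Theorem~\ref{thm:hsdbm}. Hence \textsc{SolveHSDBM} rejects within $k-1$ rounds.

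If the system is satisfiable, no negative cycle ever appears. Put $e=e^{n-1}$ and let $f$ be its path closure. Row and column $k$ do not change after iteration $k$, so
\[
d_{\min(i,j)}\mid e_{ij},\qquad\text{and}\qquad e_{ij}\le e_{ik}+e_{kj}\ \text{ whenever } k<\min(i,j).
\]
Among the shortest paths from $i$ to $j$ in $e$, take one with the fewest edges. Its least vertex is an endpoint, since otherwise the inequality would let us skip that vertex. All its edge weights are therefore multiples of $d_{\min(i,j)}=\gcd(d_i,d_j)$, and so is $f_{ij}$. Thus a round leaves $f$ unchanged. As $f$ is at most the input matrix, monotonicity gives $f\le b^{n-1}$. Taking path closures in $b^{n-1}\le e$ gives $b^{n-1}\le f$. \qed
\end{proof}

\subsection{Satisfiability for SDBMs in $\Ocal(nmD)$ time}\label{sec:general}

For arbitrary strides the problem is NP-hard (Proposition~\ref{prop:hard}), and we allow the running time to depend on $D$. We use a single inference rule: for each $(i,j)\in E$, every solution of a simple SDBM satisfies
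\begin{equation}\label{eq:rule}
x_i\le a\quad\Longrightarrow\quad x_j\le\rd{a+c_{ij}}{d_j}.
\end{equation}
For example, take $x\in4\Z$, $y\in6\Z$ and $1\le y-x\le1$, so that $D=12$. The rule gives
\[
y\le0\ \Rightarrow\ x\le-4\ \Rightarrow\ y\le-6\ \Rightarrow\ x\le-8\ \Rightarrow\ y\le-12 .
\]
No solution has $-12<y\le0$. But any solution could be shifted into that range, so there is none. We show that every long run of \textsc{Propagate} contains a refutation of this kind.

\begin{theorem}\label{thm:sdbm}
Consider a simple SDBM and any starting vector with $u_i\in d_i\Z$ for all $i$. Within $N=\sum_i D/d_i\le nD$ rounds, \textsc{Propagate} returns a solution if there is one, and $\bot$ otherwise. Hence any SDBM can be decided, and a solution found if one exists, in $\Ocal(nmD)$ time.
\end{theorem}
\begin{proof}
Each $u_j$ is always a multiple of $d_j$. If a round changes nothing, then $u_j\le u_i+c_{ij}$ for all $(i,j)\in E$, so the returned vector is a solution.

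Suppose instead that all $N$ rounds change something, and let $u^0\ge u^1\ge\dots\ge u^N$ be the successive vectors. If coordinate $j$ drops in round $t$, then $u^t_j=\rd{u^{t-1}_i+c_{ij}}{d_j}$ for some $(i,j)\in E$. If $t\ge2$, this coordinate $i$ dropped in round $t-1$, or else the same edge would have given $j$ that bound a round earlier. Tracing back from round $N$, we obtain a walk $i_0,\dots,i_N$ along edges of $E$ such that, writing $a_t=u^t_{i_t}$, for every $t\ge1$
\begin{equation}\label{eq:walk}
i_t\text{ drops in round }t\qquad\text{and}\qquad a_t=\rd{a_{t-1}+c_{i_{t-1}i_t}}{d_{i_t}} .
\end{equation}

A multiple of $d_i$ has $D/d_i$ possible residues modulo $D$. The $N+1$ pairs $(i_t,\ a_t\bmod D)$ therefore take at most $N$ values, and there are $s<t$ with $i_s=i_t=i$ and $a_s\equiv a_t\pmod D$. Since $a_t=u^t_i<u^{t-1}_i\le u^s_i=a_s$, we have $a_t\le a_s-D$. If there were a solution $x$, Lemma~\ref{lem:shift} would let us assume that
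\[
a_s-D<x_i\le a_s .
\]
Applying rule~\eqref{eq:rule} along the walk from $i_s$ to $i_t$ would then give $x_i\le a_t\le a_s-D$, a contradiction. So the answer $\bot$ is correct.

After the reduction at the start of Section~\ref{sec:sat}, an arbitrary SDBM needs at most $nD+1$ rounds, each taking $\Ocal(m)$ time. \qed
\end{proof}

If we start from $u=0$ and $|c_{ij}|\le C$ for all $(i,j)\in E$, then every coordinate stays between $-N(C+D)$ and $0$, so the numbers remain short. For $D=1$, the theorem is the usual statement that Bellman--Ford needs at most $n$ rounds.

The algorithm of~\cite{sdbm} rests on the fact that a satisfiable system has a solution within $nD$, in each coordinate, of any solution of its inequalities. We did not need this fact, but it can be read off the same walk. The proof is in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:prox}
Let $p\in\mathbb{R}^n$ satisfy the inequalities of a satisfiable simple SDBM. Then the SDBM has a solution $x$ with $p_j-nD<x_j\le p_j$ for all $j$.
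\end{corollary}

\section{Related Work}

The closest work is~\cite{sdbm}, and we know of no other proof of its two bounds. The reduction to simple systems, GCD-tightening and rule~\eqref{eq:rule} are taken from it. So is the observation that the interval for $x_k$ has endpoints in $d_k\Z$, which is applied there to a system that is already closed and tightened \cite[Lemma 16]{sdbm}. We add the bound on the number of propagation rounds, and the fact that elimination needs no prior closure. Corollary~\ref{cor:prox} replaces the combination of Lemmas 20 and 21 of~\cite{sdbm}. The first of those lemmas also covers arbitrary constraint matrices, which we do not consider.

Propagating rounded bounds is an established technique. It is used for integer programs with two variables per inequality by Hochbaum and Naor~\cite{hn} and by Bar-Yehuda and Rawitz~\cite{br}, and for difference constraints over a finite set by Fishburn~\cite{fishburn} and by Cifuentes, Soulignac and Terlisky~\cite{cst}. Bordeaux et al.~\cite{bknv} study its complexity. The running times in these works depend on the size of a finite domain, so a suitable box must be found before they apply to SDBMs. Bettini, Wang and Jajodia~\cite{bwj} gave a complete consistency algorithm for the related temporal constraints with several periodic granularities.

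The backward trace in Theorem~\ref{thm:sdbm} comes from the classical analysis of Bellman--Ford; see~\cite{walks} for a recent treatment of closed-walk criteria for solvability. Pairing a vertex with a residue is also a familiar device, as in the expansion of synchronous dataflow graphs~\cite{lm}.

Without rounding, \textsc{Eliminate} is the directional path consistency algorithm of Dechter, Meiri and Pearl~\cite{dmp}. Skipping the least vertex of a path, as in Corollary~\ref{cor:original}, is standard in that setting~\cite{pwk}. With rounding, the algorithm is an instance of the exact projection in Pugh's Omega test~\cite{pugh}: after substituting $x_i=d_iy_i$ and dividing by $d_k$, the eliminated variable has coefficients $\pm1$.

\section{Conclusion}

Both satisfiability bounds for strided difference constraints follow from textbook DBM algorithms with a rounding step added. For general strides, Bellman--Ford decides a simple system in $\sum_i D/d_i$ rounds, because in a satisfiable system a chain of updates cannot repeat a variable with the same residue. This gives the $\Ocal(nmD)$ bound with no polyhedral theory. For harmonic strides, variable elimination is exact and takes $\Ocal(n^3)$ time.

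\appendix
\section{Deferred Proofs}\label{app:proofs}

Nothing in this appendix is used in the proofs above. Hardness is derived in~\cite{sdbm} from a theorem of Lagarias on simultaneous Diophantine approximation~\cite{lagarias}. It also follows directly from the encoding of truth assignments by residues due to Stockmeyer and Meyer~\cite{sm}.

\begin{proposition}\label{prop:hard}
Satisfiability of simple SDBMs is NP-hard, even when all numbers are written in unary.
\end{proposition}
\begin{proof}
Take a 3-CNF formula with $k$ variables and no tautological clause, and let $p_1,\dots,p_k$ be the first $k$ primes. Introduce $x\in\Z$ and, for each $v\in[k]$, a variable $y_v\in p_v\Z$ with $0\le x-y_v\le1$. These constraints say that the residues $x\bmod p_v$ form a truth assignment. By the Chinese remainder theorem, every assignment arises in this way.

For each clause, let $q$ be the product of the primes of its variables. The assignment falsifies the clause exactly when $x\equiv a\pmod q$, for one particular $a\in\{0,\dots,q-1\}$. Introduce a new variable $z\in q\Z$ with $a+1\le x-z\le a+q-1$. Such a $z$ exists exactly when $x\not\equiv a\pmod q$. The SDBM is thus satisfiable if and only if the formula is. Since $p_k=\Ocal(k\log k)$, all its numbers are polynomially bounded. \qed
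\end{proof}

\begin{proof}[of Corollary~\ref{cor:prox}]
Start \textsc{Propagate} from $u_i=\rd{p_i}{d_i}$. By Theorem~\ref{thm:sdbm}, it returns a solution $x\le p$. Fix $j$, and let $T$ be the last round in which coordinate $j$ drops, or $0$ if it never does. Tracing back gives a walk $i_0,\dots,i_T=j$ satisfying~\eqref{eq:walk}, with $a_T=x_j$. As the system is satisfiable, the proof of Theorem~\ref{thm:sdbm} shows that no pair $(i_t,\ a_t\bmod D)$ repeats. The walk therefore visits each $i$ at most $D/d_i$ times.

The gap $p_{i_t}-a_t$ is less than $d_{i_0}$ at $t=0$. At step $t$ it grows by less than $d_{i_t}$, because
\[
p_{i_t}\le p_{i_{t-1}}+c_{i_{t-1}i_t}\qquad\text{and}\qquad a_t>a_{t-1}+c_{i_{t-1}i_t}-d_{i_t}.
\]
Hence $p_j-x_j<\sum_{t=0}^T d_{i_t}\le\sum_i (D/d_i)\,d_i=nD$. \qed
\end{proof}

\end{document}
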